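# Universal Sampling Patterns for the Discrete Sine Transform Type-I Even beyond Folded Arithmetic Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study which sets of $p$ rows of the Discrete Sine Transform Type-I even (DST1e) of order $N-1$ have maximum spark, that is, which sampling patterns are universal. The folded arithmetic sequences (FAS) of Domínguez-Jiménez provide fewer than $N$ such patterns for each $p$. When $N$ is a power of two, we characterize and count all the universal patterns: for $p=N/2$ there are $2^{N/2-1}$, and an explicit one has coherence at most four times the Welch bound. When $N$ is a prime power, we characterize the universal FAS with arbitrary offset (for $p\le2$, the difference is assumed coprime to $2N$). The necessary conditions in both results hold for every $N$. Finally, for every $N$, we show that the terms of a universal FAS with $p\ge2$ may be moved independently by multiples of a suitable divisor of $2N$. The divisor $2N$ itself gives the known FAS theorem.**

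***Index Terms*—Compressed sensing, universal sampling pattern, spark, DST, Chebotarëv's theorem.**

## I. INTRODUCTION

Sine and cosine transforms are real alternatives to the Discrete Fourier Transform (DFT), so it is natural to ask which of their coefficients determine a sparse signal. A matrix with $p$ rows has *maximum spark* if every $p$ of its columns are linearly independent. Its measurements then determine every signal with at most $p/2$ nonzero entries [1]. A choice of rows of a transform with this property is a *universal* sampling pattern.

For the DFT of prime order, all patterns are universal by Chebotarëv's theorem (see [2]). For prime power orders, they were characterized by Alexeev, Cahill and Mixon [3], and by Osgood, Siripuram and Wu [4], who also counted them. For cosine transforms, consecutive and arithmetic patterns were treated in [5], [6]. Garcia, Karaali and Katz [7] proved that no minor of the sine matrix of odd prime modulus vanishes. The DST1e, however, has the even modulus $2N$, and their theorem does not decide which of its patterns are universal.

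The closest work to ours is [8]. Its main theorem states that the FAS obtained from $d,2d,\dots,pd$ is universal for the DST1e if and only if $d$ and $2N$ are coprime. We know of no other family of universal patterns published for this transform. Here we improve that theorem in three ways:

1. For $N=2^r$, we replace the FAS by an arbitrary pattern and still obtain a necessary and sufficient condition (Theorem 1).
2. For every prime power $N$, we characterize the universal sequences $a+d,\dots,a+pd$, provided that $p\geq3$ or $d$ is coprime to $2N$ (Theorem 2).
3. For every $N$, we prove a perturbed version that contains the theorem of [8] (Theorem 3). It gives further patterns whenever $q^{e+1}\mid 2N$ for some prime power $q^e>2p$.

The sufficiency half of Theorem 1 is a short deduction from the DFT theorem of [3], [4]; its converse needs a separate argument. Theorems 2 and 3 use reduction modulo a prime, an idea that goes back to Chebotarëv.

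Section II introduces the patterns, and Section III proves the theorems. Section IV compares the new patterns with the FAS, and Section V gives the conclusions and the cases left open.

## II. DESIGN OF THE SAMPLING PATTERNS

Throughout, $1\le p<N$, and a pattern is a set $I\subseteq\{1,\dots,N-1\}$ of $p$ indices. As in [8], an integer $k$ that is not a multiple of $N$ is *folded* to the unique index in this range congruent to $\pm k$ modulo $2N$. We consider three families.

**Balanced patterns.** Let $I^*=I\cup(-I)\cup\{0\}$, and let $\mu_M(\rho)$ be the number of elements of $I^*$ congruent to $\rho$ modulo $M$. We call $I$ *balanced* if

$$\left\lfloor \frac{2p+1}{M}\right\rfloor\le\mu_M(\rho)\le\left\lceil \frac{2p+1}{M}\right\rceil\quad\text{for all } M\mid N\text{ and all }\rho. \tag{1}$$

Note that (1) always holds for $M=2N$, because the elements of $I^*$ are distinct modulo $2N$.

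**Shifted FAS.** These are obtained by folding $k_m=a+dm$, $m=1,\dots,p$. If $d$ is coprime to $2N$, we define $c$ by $a\equiv dc \pmod{2N}$. The relevant condition will be:

> **(C)** Every divisor of $2N$ that has a multiple in $[2c+2,\,2c+2p]$ divides $2c$ or $2(c+p+1)$.

It depends only on $c$ modulo $N$, and it holds for $a=0$.

**Perturbed FAS.** These are obtained by folding $k_m=dm+Lt_m$, where $t_1,\dots,t_p$ are arbitrary integers and $L$ is an *admissible* divisor of $2N$. This means that either $L=2N$, or $2N/L$ is a power of a prime $q$ and the largest power $Q$ of $q$ dividing $L$ satisfies $Q>2p$.

The balanced patterns of dyadic order can be generated and counted level by level.

**Proposition 1:** *Let $N=2^r$, and let $p_t$ be the remainder of $p$ modulo $2^t$. There are exactly $2^E$ balanced patterns with $p$ indices, where*

$$E=\sum_{t=1}^{r}\min\{p_t,\ 2^t-1-p_t\}. \tag{2}$$

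*Proof:* The counts $\mu_1,\mu_2,\mu_4,\dots,\mu_{2N}$ of a balanced pattern are symmetric under $\rho\mapsto-\rho$ and have values differing by at most one. Moreover, $\mu_M(0)$ is odd, $\mu_M(M/2)$ is even for $M\ge2$, and

$$\mu_1=2p+1,\qquad \mu_M(\rho)=\mu_{2M}(\rho)+\mu_{2M}(\rho+M).$$

Conversely, in any such chain $\mu_{2N}$ takes the values $0$ and $1$, and is the indicator of $I^*$ for a unique balanced $I$.

Given $\mu_M$, the values of $\mu_{2M}$ differ by at most one if and only if each count is split into two parts differing by at most one. Parity forces the splitting at $\rho=0$, and symmetry forces it at $\rho=M/2$. Every other pair $\pm\rho$ offers two choices if its count is odd, and one otherwise.

Thus $M=1$ offers no choice. For $M=2^t$ with $t\geq1$, write $2p+1=uM+v$ with $0\le v<M$. If $2p_t+1<M$, then $u$ is even, and $v=2p_t+1$ residues have odd count. Otherwise $u$ is odd, and $M-v=2(M-1-p_t)+1$ residues have odd count. Removing the residue $0$ and halving gives the $t$-th term of (2). □

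### A. Examples

1) For $N=2^r$ and $p=N/2$, condition (1) with $M=N$ says that $I$ contains $N/2$ and exactly one index of each other pair $\{k,N-k\}$. By (2), all these $2^{N/2-1}$ sets are balanced. For $N=16$, they include the FAS $\{2,3,5,7,8,10,12,15\}$ of [8], and also $\{1,2,4,5,7,8,10,13\}$, which is not a FAS.

2) For $N=27$, $p=4$ and $0\le c<27$, condition (C) holds exactly for $c=0,4,9,13,18,22$.

3) For $N=3072$ and $p=15$, the divisor $L=96$ is admissible, with $Q=32$.

## III. PERFECT RECOVERY FROM THE DST1e DOMAIN

Let $\theta_n=\pi n/N$, and call $\theta_1,\dots,\theta_{N-1}$ the *grid points*. The DST1e matrix is

$$[\mathbf S_{1e}]_{k,n}=\sin(k\theta_n),\qquad 1\le k,n\le N-1.$$

It is symmetric, and $\mathbf S_{1e}^{-1}=(2/N)\mathbf S_{1e}$. A list of integers $k_1,\dots,k_p$ is called universal if the matrix $[\sin(k_m\theta_n)]$ has maximum spark. Folding only changes signs of rows, so such a list folds to a universal pattern of $p$ different indices. We write $j$ for the imaginary unit.

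**Remark 1:** A pattern $I$ fails to be universal if and only if some nonzero $F(\theta)=\sum_{k\in I}f_k\sin k\theta$, with complex coefficients, vanishes at $p$ grid points.

**Remark 2:** Multiplying all the $k_m$ by an integer coprime to $2N$ only permutes the columns and changes their signs. Replacing all of them by $k_m+N$, or all by $N-k_m$, only changes signs of columns. These operations preserve universality. Also, if all the $k_m$ have the same parity, then columns $1$ and $N-1$ are proportional.

**Remark 3:** If $p<N-1$, the complement of a universal pattern is universal. This follows from Jacobi's identity for the complementary minors of a matrix and its inverse; see [3, Theorem 4] for the DFT analogue.

### A. Arbitrary patterns

We use the following result [3, Theorem 9], [4]: *a set of rows of the DFT of prime power order has maximum spark if and only if, modulo each divisor of the order, the numbers of its elements in any two residue classes differ by at most one.*

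**Theorem 1:** *For every $N$, each universal pattern is balanced. If $N$ is a power of two, a pattern is universal if and only if it is balanced.*

*Proof:* We begin with necessity. Let $I$ be universal, let $M\mid N$, and put $N'=N/M$. Suppose that $\mu=\mu_M(\rho)$ exceeds the upper bound in (1), so that

$$(\mu-1)M\ge 2p+1. \tag{3}$$

We contradict Remark 1 in two cases.

*Case 1: $2\rho\not\equiv0\pmod M$.* Let $K$ be the set of the $\mu\le 2N'$ elements of $I^*$ congruent to $\rho$. Choose a set $Y$ of $\mu-1$ of the $2N'$-th roots of unity, closed under conjugation. Any $g(z)=\sum_{k\in K}g_kz^k$ has the form $z^\rho\gamma(z^M)$ for a Laurent polynomial $\gamma$. There are $\mu$ free coefficients, so we can choose $\gamma\ne0$ vanishing on $Y$.

Then $g$ vanishes on a set of $(\mu-1)M$ of the $2N$-th roots of unity, closed under conjugation. By (3), this set contains at least $p$ pairs $e^{\pm j\theta_n}$ of nonreal points. Hence

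$$F(\theta)=\frac{g(e^{j\theta})-g(e^{-j\theta})}{2j}=\sum_{k\in K}g_k\sin k\theta$$

vanishes at $p$ grid points. It is nonzero, because $K$ contains neither $0$ nor two opposite integers.

*Case 2: $2\rho\equiv0\pmod M$.* Let $\nu$ be the number of elements of $I$ congruent to $\rho$, so that $1\le\nu\le N'$. Choose a nonzero combination $F$ of the corresponding sines that vanishes at $\theta_1,\dots,\theta_{\nu-1}$. The function $F$ is odd, and $F(\theta+2\pi/M)=\pm F(\theta)$. Hence it vanishes at $\theta_n$ whenever $n\equiv\pm l\pmod{2N'}$ with $1\le l\le\nu-1$. These are $(\nu-1)M$ grid points, none with $N'\mid n$.

- If $\rho\equiv0$, then $\mu=2\nu+1$, and $F$ also vanishes at the $M-1$ grid points with $N'\mid n$. The total is $\nu M-1$.
- If $\rho\equiv M/2$, then $\mu=2\nu$, and $F$ also vanishes at the $M/2-1$ grid points with $2N'\mid n$. The total is $(2\nu-1)M/2-1$.

In both situations the total is the integer $(\mu-1)M/2-1$, which is at least $p$ by (3).

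This proves the upper bound in (1). The lower bound is immediate if $p=N-1$. Otherwise the complement of $I$ is universal by Remark 3. Its counts are $2N'-\mu_M(\rho)$, since $N\equiv0\pmod M$. The upper bound for the complement gives

$$2N'-\mu_M(\rho)\le\left\lceil\frac{2N-2p-1}{M}\right\rceil=2N'-\left\lfloor\frac{2p+1}{M}\right\rfloor,$$

as required.

For sufficiency, let $N=2^r$ and let $I$ be balanced. By the quoted result, the rows $I^*$ of the DFT of order $2N$ have maximum spark. Suppose that $F=\sum_{k\in I}f_k\sin k\theta$ vanishes at $p$ grid points $\theta_n$. Then it is a combination of the exponentials $e^{jk\theta}$, $k\in I^*$, that vanishes at the $2p+1$ points $0,\pm\theta_n$. Therefore $F=0$. □

**Remark 4:** The converse in Theorem 1 fails for every prime $N\equiv1\pmod4$ with $N>5$. Let $\chi$ be the Legendre symbol modulo $N$, and take

$$I=\{k:\ (-1)^k\chi(k)=1\}.$$

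This set contains one index of each pair $\{k,N-k\}$, so $p=(N-1)/2$ and $I$ is balanced. It also has equally many even and odd indices. Consider $F(\theta)=\sum_{k\in I}\sin(k\theta_2)\sin k\theta$.

For even $n$, the summand of $F(\theta_n)$ is invariant under $k\mapsto N-k$. By orthogonality of the columns, $F$ vanishes at the $p-1$ grid points with even $n\ne2$. For $n=N-2l$, $1\le l\le p$, the summand changes sign, and the quadratic Gauss sum gives

$$F(\theta_n)=-\frac12\sum_{k=1}^{N-1}\chi(k)\sin\frac{2\pi k}{N}\sin\frac{2\pi kl}{N}=\frac{\sqrt N}{4}\big(\chi(l+1)-\chi(l-1)\big).$$

If $4l\equiv\pm5\pmod N$, then $l^2-1\equiv(3/4)^2$ is a nonzero square, and we obtain one more zero. So $I$ is not universal.

### B. Shifted sequences

Define $P_k\in\mathbb Z[x]$ by $P_k(2\cos\theta)=\sin k\theta/\sin\theta$. For $k\ge1$, it is monic of degree $k-1$, and these polynomials are orthogonal on $[-2,2]$ for the weight $\sqrt{4-x^2}$. Given $k_1,\dots,k_p$, put

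$$\Delta(X_1,\dots,X_p)=\frac{\det[P_{k_m}(X_i)]}{\prod_{i<l}(X_l-X_i)},\qquad G(x)=\prod_{i=1}^p(x-X_i).$$

Let $\mathbf R$ be the matrix of coefficients of the remainders of the $P_{k_m}$ modulo $G$. Since $[P_{k_m}(X_i)]$ is the product of $\mathbf R$ and a Vandermonde matrix,

$$\Delta=\det\mathbf R. \tag{4}$$

Thus $\Delta$ is a symmetric polynomial with integer coefficients, and (4) remains valid when the $X_i$ are elements of any field, distinct or not. For $k_m=m$, the matrix $\mathbf R$ is unitriangular and $\Delta=1$.

**Remark 5:** Let $\zeta=e^{j\pi/N}$ and $x_n=\zeta^n+\zeta^{-n}$. The minor with columns $n_1,\dots,n_p$ is a nonzero multiple of $\Delta(x_{n_1},\dots,x_{n_p})$. Given a prime $q$, let $\mathbb F$ be the quotient of $\mathbb Z[\zeta]$ by a maximal ideal containing $q$. To prove that the minor is nonzero, it suffices to show that this value of $\Delta$ is nonzero in $\mathbb F$. If $w$ is the largest divisor of $2N$ coprime to $q$, the image $\omega$ of $\zeta^n$ in $\mathbb F$ satisfies $\omega^w=1$, because $\mathbb F$ has characteristic $q$.

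The next lemma is a classical Selberg-type evaluation. The quotient $\Delta$ in it is a symplectic character of rectangular shape (see [9]). We include a proof based on Christoffel's formula [10, Theorem 2.5], and write $(y)_c=y(y+1)\cdots(y+c-1)$.

**Lemma:** *Let $k_m=c+m$ with $c\ge0$. Let $D(\alpha,\beta)$ be the value of $\Delta$ when $\alpha$ variables equal $2$ and the other $\beta=p-\alpha$ equal $-2$. Then*

$$|D(\alpha,\beta)|=4^{cp}\,\frac{\prod_{i=0}^{\alpha-1}(i+\frac32)_c\ \prod_{i=0}^{\beta-1}(i+\frac32)_c}{\prod_{i=0}^{p-1}(c+i+2)_c}. \tag{5}$$

*Proof:* We write $\Delta_p$ to show the number of rows, with $\Delta_0=1$. Put $T(x)=\Delta_{p+1}(X_1,\dots,X_p,x)$. Expanding along the last column shows that $G(x)T(x)$ is a combination of $P_{c+1}(x),\dots,P_{c+p+1}(x)$, and that the last coefficient is $\Delta_p$. All the coefficients are polynomials in the $X_i$, so this remains true when some $X_i$ coincide.

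Hence $T$ has degree at most $c$, its coefficient of $x^c$ is $\Delta_p$, and it is orthogonal to all polynomials of degree less than $c$ for the weight $G(x)\sqrt{4-x^2}$. At the given point, this weight is $\pm(2-x)^{\alpha+1/2}(2+x)^{\beta+1/2}$. Therefore $T=D(\alpha,\beta)J$, where $J$ is the monic multiple of the Jacobi polynomial of degree $c$ and parameters $(\alpha+\frac12,\beta+\frac12)$ in the variable $x/2$. The standard endpoint values and leading coefficient [10, Ch. IV] give

$$J(2)=\frac{4^c(\alpha+\frac32)_c}{(c+p+2)_c},\qquad |J(-2)|=\frac{4^c(\beta+\frac32)_c}{(c+p+2)_c}.$$

Since $T(2)=D(\alpha+1,\beta)$ and $T(-2)=D(\alpha,\beta+1)$, formula (5) follows by induction on $p$. □

**Theorem 2:** *Consider the sequence $k_m=a+dm$, $m=1,\dots,p$.*

*(a) If $p\ge3$ and the sequence is universal, then $d$ and $2N$ are coprime.*

*(b) If $d$ and $2N$ are coprime and the sequence is universal, then (C) holds.*

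*(c) If $d$ and $2N$ are coprime and (C) holds, then the sequence is universal, provided that $N$ is a prime power or $p\ge N/2$.*

*Proof:* (a) An even $d$ is excluded by Remark 2. Suppose that an odd prime $\ell$ divides $d$ and $N$. If $N=\ell$, then $k_1\equiv k_3\pmod{2N}$ and two rows coincide. Otherwise, take $n_t=1+2Nt/\ell$ for $t=0,1,2$. These integers are congruent to $1$ modulo $2N/\ell\ge4$, so they fold to three different column indices. Moreover,

$$\sin(k_m\theta_{n_t})=\sin(k_m\theta_1)\cos\frac{2\pi at}{\ell}+\cos(k_m\theta_1)\sin\frac{2\pi at}{\ell}.$$

The three columns therefore span at most two dimensions, which contradicts universality.

For (b) and (c), Remark 2 lets us assume that the indices form the *band* $\{c+1,\dots,c+p\}$ with $0\le c<N$. If $c+p\ge N$, one row is zero, and (C) fails for the divisor $2N$. So we also assume $c+p\le N-1$.

(b) Suppose that a divisor $M$ of $2N$ violates (C).

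First let $M=2H$. The band contains $u\ge1$ multiples of $H$. Let $b_1$ be the number of its elements before the first multiple, and $b_2$ the number after the last one, so that

$$p=(u-1)H+1+b_1+b_2.$$

Since $H$ divides neither $c$ nor $c+p+1$, we have $b_1,b_2\le H-2$. Put $b=\min\{b_1,b_2\}$.

The construction in Case 2 of Theorem 1, with modulus $H$ and $\rho=0$, gives a nonzero combination of these $u$ sines vanishing at $uH-1$ grid points. Multiply it by a polynomial of degree $b$ in $\cos\theta$ that vanishes at $b$ other grid points; these exist because $uH\le N-H$. The product is a nonzero sine polynomial with frequencies in the band. It has at least $uH-1+b\ge p$ zeros on the grid, so the band is not universal.

Now let $M$ be odd, so that $M\mid N$. If the band contains a multiple of $M$, then $2M$ also violates (C), and we are done. Otherwise $c+1<tM/2<c+p$ for some odd $t$. Let $b_1,b_2\ge1$ count the elements of the band below and above $tM/2$, and put $h=(M-1)/2$. Since $M$ divides neither $c$ nor $c+p+1$, we have $b_1,b_2\le h-1$. With $b=\min\{b_1,b_2\}$, consider

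$$F(\theta)=\sin(tM\theta/2)\cos(\theta/2)\,B(\cos\theta),\qquad \deg B=b-1.$$

Its frequencies are among $tM/2\pm(i+\frac12)$, $0\le i<b$, so they lie in the band. It vanishes at the $h$ grid points $2\pi l/M$, $1\le l\le h$. We choose $B$ so that it vanishes at $b-1$ others, which is possible because $2h\le N-1$. This gives $h+b-1\ge b_1+b_2=p$ zeros, and again the band is not universal.

(c) The reflection $k\mapsto N-k$ replaces $c$ by $N-1-p-c$. It preserves universality and exchanges the two alternatives in (C).

If $p\ge N/2$, then $N\in[2c+2,2c+2p]$, so (C) forces $c=0$ or $c+p+1=N$. After a reflection if necessary, $c=0$ and $\Delta=1$.

Now let $N$ be a power of a prime $q$. Let $M_0$ be the largest power of $q$, possibly $1$, with a multiple in $[2c+2,2c+2p]$. Then $M_0<2N$, so $M_0\mid N$. By (C) and reflection, we may assume that $M_0\mid 2c$.

*The case $q=2$.* Here $M_0\ge2$, and the band contains a multiple of $M_0/2$ but no multiple of $M_0$. As $M_0/2$ divides $c$, the band contains $c+M_0/2$, which must be an odd multiple of $M_0/2$. Hence $M_0\mid c$. It follows that $I^*$ agrees with $\{-p,\dots,p\}$ modulo $M_0$, so (1) holds for $M\mid M_0$. The band lies strictly between two consecutive multiples of $M_0$, so the elements of $I^*$ are distinct modulo $2M_0$. Thus (1) also holds for the larger powers of two, and Theorem 1 applies.

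*The case of odd $q$.* Here $M_0\mid c$. In Remark 5 we have $w=2$, so each $x_n$ equals $\pm2$ in $\mathbb F$. It suffices to show that $q$ divides none of the integers $D(\alpha,\beta)$.

Up to powers of $2$, the right side of (5) is a quotient of $p$ products of the first form below by $p$ products of the second form:

$$\prod_{l=0}^{c-1}(2i+2l+3),\qquad\prod_{l=0}^{c-1}(c+i+l+2),\qquad 0\le i<p. \tag{6}$$

We claim that, for each power $M>1$ of $q$, all the products (6) have the same number of factors divisible by $M$.

Write $c=uM+c_0$ with $0\le c_0<M$. Each block of $M$ consecutive values of $l$ contributes exactly one such factor. If $M\le M_0$, then $c_0=0$ and the claim follows. If $M>M_0$, it remains to count the multiples of $M$ in the two lists

$$2i+3,\,2i+5,\dots,2i+2c_0+1\qquad\text{and}\qquad c_0+i+2,\,c_0+i+3,\dots,2c_0+i+1.$$

Their terms are positive and less than $2c_0+2p$. The interval $[2c_0+2,2c_0+2p]$ contains no multiple of $M$, which leaves two possibilities.

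- It lies in $(0,M)$. Then neither list contains a multiple of $M$.
- It lies in $(M,2M)$. Then $M\le2c_0+1$ and $c_0+p+1\le M$, and consequently $2p+1\le M$. These inequalities show that both lists contain $M$, and neither reaches $2M$.

This proves the claim. Summing over $M$, we see that all the products (6) are divisible by exactly the same power of $q$. Hence $q\nmid D(\alpha,\beta)$. □

### C. Perturbed sequences

**Theorem 3:** *Let $N$ be arbitrary, let $L$ be an admissible divisor of $2N$, and let $t_1,\dots,t_p$ be any integers. If $d$ and $2N$ are coprime, then $k_m=dm+Lt_m$ is universal. For $p\ge2$, this coprimality is also necessary.*

*Proof:* Let $p\ge2$, and suppose that a prime $\ell$ divides $d$ and $2N$. By admissibility $\ell\mid L$, so $\ell$ divides every $k_m$. If $\ell\mid N$, then column $N/\ell$ is zero. Otherwise $\ell=2$, and columns $1$ and $N-1$ are proportional. This proves necessity.

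For sufficiency, Remark 2 lets us assume that $k_m\equiv m\pmod L$. If $L=2N$, the rows are the first $p$ rows of $\mathbf S_{1e}$, for which $\Delta=1$. Otherwise $L=Qw$ with $Q>2p$ and $w$ as in Remark 5, and $L$ is even. The polynomial $P_{k_m}-P_m$ vanishes at all the roots $2\cos(2\pi l/L)$, $0<l<L/2$, of the monic polynomial $P_{L/2}$. Hence

$$P_{k_m}\equiv P_m\pmod{P_{L/2}}\quad\text{in }\mathbb Z[x]. \tag{7}$$

Over $\mathbb F$ we have

$$(z^2-1)\,z^{L/2-1}P_{L/2}(z+z^{-1})=z^L-1=(z^w-1)^Q. \tag{8}$$

Let $\omega$ be the image of $\zeta^n$, and let $e$ be the multiplicity of $\omega+\omega^{-1}$ as a root of $P_{L/2}$ over $\mathbb F$. At $z=\omega$, the right side of (8) vanishes to order $Q$. On the left side,

$$z+z^{-1}-\omega-\omega^{-1}=(z-\omega)(z-\omega^{-1})/z$$

vanishes to order at most $2$. The factor $z^2-1$ vanishes to order at most $1$ if $q$ is odd, and at most $2$ if $q=2$. Therefore $Q\le2e+1$ for odd $q$, and $Q\le2e+2$ for $q=2$. In the latter case $Q\ge2p+2$, so $e\ge p$ in both cases.

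Consequently, for any $p$ columns, $G(x)=\prod_i(x-x_{n_i})$ divides $P_{L/2}$ in $\mathbb F[x]$. By (7), the remainder of $P_{k_m}$ modulo $G$ is $P_m$. Now (4) gives $\Delta(x_{n_1},\dots,x_{n_p})=1$ in $\mathbb F$, and Remark 5 completes the proof. □

The choice $L=2N$ gives the theorem of [8]. Its necessity part does require $p\ge2$: for odd $N$, row $2$ has no zero entry.

**Corollary:** *For $N=2^r$, there are exactly $2^E$ universal patterns with $p$ samples, where $E$ is given by (2). For any $N$ and any admissible $L$, there are at least $(2N/L)^p$.*

The first assertion combines Theorem 1 and Proposition 1. For the second, let $L<2N$, so that $2p<L$. The classes $\pm m$ modulo $L$, $1\le m\le p$, are then disjoint, and each contains $2N/L$ indices of $\{1,\dots,N-1\}$. By Theorem 3, any choice of one index from each class is universal.

## IV. COMPARISON WITH THE FAS

The comparisons in this section are analytical; no simulations are involved. The table gives the number of universal patterns in three settings.

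| $N$ | $p$ | Universal FAS [8] | This work |
|---|---|---|---|
| 16 | 8 | 8 | exactly $2^{7}$ |
| 64 | 32 | at most 32 | exactly $2^{31}$ |
| 3072 | 15 | at most 1024 | at least $2^{90}$ |

This freedom can be used to reduce the *coherence*, which is the largest absolute inner product of two different normalized columns. By Remark 2, all universal FAS with the same $N$ and $p\ge2$ have the same coherence. Let $N=2^r$, $p=N/2$ and $d=1$. As $r\to\infty$, the normalized inner product of the first two columns tends to

$$\frac4\pi\int_0^{\pi/2}\sin t\,\sin2t\,dt=\frac{8}{3\pi}\approx0.85.$$

Hence no choice of $d$ gives small coherence.

To do better, we use the Rudin–Shapiro signs; Golay sequences of this kind have been used to obtain incoherence in [11]. Let $\varepsilon_k=(-1)^{b(k)}$, where $b(k)$ counts the possibly overlapping blocks $11$ in the binary expansion of $k$. Then $W(\theta)=\sum_{0\le k<N/2}\varepsilon_ke^{jk\theta}$ satisfies $|W(\theta)|\le\sqrt N$ for all real $\theta$ [12].

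**Proposition 2:** *Let $N=2^r\ge4$. Form $I$ by taking $N/2$ and, for each $1\le k<N/2$, the index $k$ if $\varepsilon_k=1$ and the index $N-k$ if $\varepsilon_k=-1$. Then $I$ is universal, and its coherence is at most $4/\sqrt N$.*

*Proof:* Universality follows from Example 1 and Theorem 1. The substitution $k\mapsto N-k$ multiplies $\sin(k\theta_n)\sin(k\theta_{n'})$ by $(-1)^{n+n'}$. If $n+n'$ is even, the inner product of columns $n$ and $n'$ is therefore

$$\frac N4\delta_{n,n'}+\frac12\sin\frac{\pi n}2\sin\frac{\pi n'}2.$$

In particular, every squared norm is at least $N/4$. If $n+n'$ is odd, the inner product is

$$\sum_{k=1}^{N/2-1}\varepsilon_k\sin(k\theta_n)\sin(k\theta_{n'})=\tfrac12\operatorname{Re}\big[W(\theta_n-\theta_{n'})-W(\theta_n+\theta_{n'})\big].$$

So all inner products of different columns have absolute value at most $\sqrt N$. □

For matrices of this size, the Welch lower bound on the coherence equals $1/\sqrt N$. By [1], basis pursuit with normalized columns recovers every $s$-sparse signal from this pattern when $s\le\sqrt N/8$, while maximum spark still gives uniqueness for $s\le N/4$.

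## V. CONCLUSIONS

When $N$ is a power of two, a residue count decides whether any DST1e pattern is universal. It gives the exact number of universal patterns and, for $p=N/2$, an explicit one with coherence of optimal order. When $N$ is a prime power, the universal shifted FAS with $p\ge3$ are exactly those with $d$ coprime to $2N$ that satisfy (C). For general $N$, the FAS theorem is stable under independent perturbations by multiples of an admissible divisor.

Two questions remain open. We have not characterized all the universal patterns when $N$ is not a power of two, and Remark 4 shows that balance can be insufficient even for prime $N$. We also do not know whether (C) is always sufficient when $N$ has several prime factors and $p<N/2$.
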